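# ON THE SIZE OF THE LOCAL NEIGHBORHOOD IN NONPARAMETRIC ERRORS-IN-VARIABLES MODELS

Claude

*Autonomous unpublished manuscript*

A regression function with bounded $s$-th derivative, or one of its lower derivatives, is estimated at a point. The variables have normal errors of known variance, the design density is smooth and positive, and the response errors are restricted only by conditional moments. An observation may be used only if its observed variable falls into a window of half-width $r_n$. We find the asymptotic minimax risk, with its exact constant, whenever $n^ar_n\to\infty$ for every $a>0$. Otherwise uniform consistency is impossible. The asymptotic risk does not depend on the fixed center of the window. For designs on $[0,1]$, a window of width $(\log n)^{-a}$ costs only a constant factor. For designs on the line with tails heavier than normal, the full-sample rate requires a width of order at least $\sqrt{\log n}$, and the loss is given by complete elliptic integrals.

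*Mathematics Subject Classifications*: 62G08, 62G20, 62C20, 31A15

*Key words and phrases*: errors in variables, nonparametric regression, local estimation, truncated data, exact minimax risk, Favard constants, elliptic integrals.

## 1. Introduction

In ordinary regression a local estimator discards all observations outside a small window. With normal errors in the variables, the estimators called local use observations from the whole line.

Fan and Truong (1993) obtained the optimal rate $(\log n)^{-s/2}$ with deconvolution kernels, which have unbounded support. The local polynomial estimators of Delaigle, Fan and Carroll (2009) and of Huang and Zhou (2017) also use the whole sample. Staudenmayer and Ruppert (2004) worked with ordinary neighborhoods of the observed variables, but let the error variance tend to zero. Zwanzig (2007) pointed out that for a fixed variance it is unclear what the neighborhood of a point should be. She defined it by deconvolution weights and, for a uniform design, estimated the function and its tangent consistently.

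This suggests two questions.

- How small can an ordinary neighborhood be if the error variance stays fixed?
- How much accuracy is lost by discarding the observations outside it?

In this paper both questions are answered for normal errors of known variance and smooth positive design densities. The main result is that a window determines a highest resolvable frequency $\omega_n$. The minimax risk for the $\nu$-th derivative is asymptotically an explicit multiple of $\omega_n^{-(s-\nu)}$. We compute $\omega_n$ for shrinking, fixed and growing windows, both for designs on $[0,1]$ and for designs on the line with tails heavier than normal.

The frequency depends on the length of the window but not on its fixed center. Thus, to first order, observations near the point of interest are worth no more than observations near any other point.

In the setting of [16], a window as short as the bandwidth $C(\log n)^{-1/2}$ used there gives the rate $(\log\log n/\log n)^3$ for the function and $(\log\log n/\log n)^2$ for the slope. Both are faster than the rate $(\log n)^{-1/2}$ obtained in [16] from all the data. On the line, the same window loses a power of $\log\log n$ against the Fan–Truong rate.

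Exact constants for supersmooth density deconvolution from complete samples are due to Efromovich (1997) and Butucea and Tsybakov (2008). Powers of $\log\log n/\log n$ appear in Meister (2007) and Gaillac and Gautier (2022), where a Fourier transform is continued from an interval. For a fixed window, a factor $\log\log n$ is also suggested by the eigenvalue asymptotics of Widom (1964). We know of no earlier determination of the risk as a function of the window.

The reduction to optimal recovery follows the idea in [5]. The Cauchy integral in Lemma 2 is a standard device of weighted potential theory [13], a theory applied to the extrapolation of entire functions in [1]. The key step here is Lemma 3, where one potential gives both the upper and the lower bound.

## 2. The model and methods

Let $(x_i,y_i)$, $i=1,\dots,n$, be i.i.d. with

$$y_i=g(\xi_i)+\varepsilon_i,\qquad x_i=\xi_i+\delta_i. \tag{1}$$

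The error $\delta_i$ is independent of $(\xi_i,\varepsilon_i)$. For known $\sigma,v>0$,

$$\delta_i\sim N(0,\sigma^2),\qquad \mathsf E(\varepsilon_i\mid\xi_i)=0,\qquad \mathsf E(\varepsilon_i^2\mid\xi_i)\le v^2. \tag{2}$$

The density of $\delta_i$ is denoted by $\varphi$. As in [7], the law of $\varepsilon_i$ may depend on $\xi_i$. Our lower bounds use this freedom.

The design points lie in $I=\mathbb R$ or $I=[0,1]$. For an integer $s\ge1$ and $M,L>0$, the regression function belongs to

$$\mathcal G=\{g:I\to\mathbb R:\ |g|\le M,\ g^{(s-1)}\text{ is Lipschitz with constant }L\}. \tag{3}$$

All derivatives up to order $s$ are then bounded uniformly over $\mathcal G$, the last one almost everywhere. We estimate $g^{(\nu)}(x)$ at a fixed interior point $x$ of $I$, where $0\le\nu<s$. Put $q=s-\nu$.

The design density $f$ belongs to a given family $\mathcal F$. We assume that on some open interval $J_0$ with $x\in J_0\subset I$, all $f\in\mathcal F$ satisfy

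$$f\ge 1/C_0,\qquad |f^{(j)}|\le C_0,\quad 0\le j\le s+1. \tag{4}$$

We also assume that $\mathcal F$ contains a **regular** density. This means that $f$ is positive and infinitely differentiable on $I$, and that

$$\sup_{\xi\in I}\ e^{-a\xi^2}\,|(1/f)^{(j)}(\xi)|<\infty\qquad\text{for all }a>0,\ 0\le j\le s. \tag{5}$$

The uniform density on $[0,1]$ and the Student and logistic densities are regular. Normal densities are not. A family with one element describes a known design.

Fix $c\in\mathbb R$ and let $0<r_n\le\infty$. The **window** is $W_n=\{z\in\mathbb R:|z-c|\le r_n\}$. Define

$$R_n(r_n)=\inf_{\widetilde g}\ \sup\ \mathsf E\,|\widetilde g-g^{(\nu)}(x)|.$$

The infimum is over estimators that depend only on $n$ and on the pairs with $x_i\in W_n$. The supremum is over $g\in\mathcal G$, $f\in\mathcal F$ and the error laws (2). The full sample corresponds to $r_n=\infty$.

For $j=0,1$ put

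$$\widehat F_j(z)=\frac1n\sum_{i=1}^n y_i^j\,1(x_i\in W_n,\ x_i\le z),\qquad F_j(z;g,f)=\int_{W_n\cap(-\infty,z]}\varphi*(g^jf).$$

With $\eta_n=n^{-1/2}(\log n)^{s+1}$, let $\mathcal C_n$ be the set of $(g,f)\in\mathcal G\times\mathcal F$ such that $\|\widehat F_j-F_j(\cdot\,;g,f)\|_\infty<\eta_n$ for $j=0,1$. The **window estimator** is

$$\widehat g_\nu=\tfrac12\Big(\sup_{\mathcal C_n}g^{(\nu)}(x)+\inf_{\mathcal C_n}g^{(\nu)}(x)\Big), \tag{6}$$

and $\widehat g_\nu=0$ if $\mathcal C_n$ is empty. It is measurable, because a countable dense set of triples $(F_0,F_1,g^{(\nu)}(x))$ gives the same supremum and infimum.

The risk involves the Favard constants

$$\kappa_m=\frac4\pi\sum_{j\ge0}\frac{(-1)^{j(m+1)}}{(2j+1)^{m+1}},\qquad \kappa_1=\frac\pi2,\quad\kappa_2=\frac{\pi^2}8,\quad\kappa_3=\frac{\pi^3}{24}.$$

Write $\Phi_h(t)=\int e^{it\xi}h(\xi)\,d\xi$. The Bohr–Favard inequality [9] states that a bounded real function $h$, whose Fourier transform vanishes on $(-\Omega,\Omega)$, satisfies

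$$\|h\|_\infty\le\kappa_m\Omega^{-m}\|h^{(m)}\|_\infty. \tag{7}$$

For $\Omega=1$, equality holds for the periodic function of mean zero with $h^{(m)}=\operatorname{sign}\sin$.

Finally let $K,E$ be the complete elliptic integrals of modulus $k\in(0,1)$, and let $K',E'$ be those of modulus $k'=\sqrt{1-k^2}$. Put

$$\alpha(k)=\frac{2(K-E)}{\pi k},\qquad \beta(k)=\frac2\pi\Big(KK'-\frac{(K-E)E'}{k^2}\Big),$$

and define the **window profile** $\Lambda$ by

$$\Lambda(\rho)=\frac1{\sqrt{\beta(k)}}\quad\text{for}\quad\rho=\frac{\alpha(k)}{\sqrt{\beta(k)}},\qquad\Lambda(\infty)=1. \tag{8}$$

By Lemma 1, $\Lambda$ increases from $0$ to $1$ on $(0,\infty)$. For example, $k^2=1/2$ gives $\Lambda(0.394)\approx0.87$.

Below, $C$ denotes constants that do not depend on $n$, and $O(\omega^{-\infty})$ means $O(\omega^{-m})$ for every $m$.

## 3. Main result

The first theorem gives the exact asymptotic risk. Its analytic ingredients are proved in Section 4.

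**Theorem 1.** *In the model (1)–(5), suppose that*

$$n^ar_n\to\infty\quad\text{for every }a>0. \tag{9}$$

*Define $\omega_n$ as follows.*

1. *For $I=\mathbb R$,*
$$\omega_n=\frac{\sqrt{\log n}}{\sigma}\ \Lambda\Big(\frac{r_n}{\sigma\sqrt{\log n}}\Big).$$

2. *For $I=[0,1]$, with $\bar r_n=\min(r_n,\sqrt{\log n})$,*
$$\omega_n=\frac{N_n}{\sqrt{x(1-x)}},\qquad N_n=\frac{\log n}{2\log\big((\log n)/\bar r_n\big)}.$$

*Then, for every fixed center $c$,*

$$R_n(r_n)=L\,\kappa_q\,\omega_n^{-q}\,(1+o(1)),$$

*and the estimator (6) attains this risk.*

**Proof.** By (9) and Lemma 1, $\omega_n\to\infty$ and $\omega_n=O(\log n)$. For a fixed regular $f\in\mathcal F$ put $p=\varphi*f$ and

$$\|g\|_n^2=\int_{W_n}\frac{|\varphi*(gf)|^2}{p}.$$

Lemmas 4 and 5 show the following for every small $\gamma>0$.

**(A)** There is an open interval $J$, $x\in J\subset J_0$, with this property. If $D_n\in L^1(I)$, $\|D_n\|_1=O(1)$ and $\sup_{W_n}|\varphi*D_n|\le n^{-1/2+o(1)}$, then for every $\chi\in C_c^\infty(J)$

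$$\sup_{|t|\le(1-\gamma)\omega_n}|\Phi_{\chi D_n}(t)|=O(\omega_n^{-\infty}).$$

**(B)** There is $\chi\in C_c^\infty(J_0)$, with $0\le\chi\le1$ and $\chi=1$ near $x$, with this property. For every fixed integer $l\ge1$ there are complex functions $g_{n,l}$ such that

$$\big\|g_{n,l}-\chi(\xi)e^{il(1+\gamma)\omega_n\xi}\big\|_{C^s(I)}=O(\omega_n^{-\infty}),\qquad n\|g_{n,l}\|_n^2\to0.$$

*1. Upper bound.* The statistic $\widehat F_j$ is unbiased for $F_j$. Symmetrization and Doob's inequality, applied conditionally on the ordered data, give

$$\mathsf E\|\widehat F_j-F_j\|_\infty\le4\big(\mathsf E\,y_1^{2j}/n\big)^{1/2}.$$

Hence the true pair lies outside $\mathcal C_n$ with probability $O((\log n)^{-s-1})$, uniformly over the model. Since (6) is bounded, this event contributes $o(\omega_n^{-q})$ to the risk.

On the complementary event the error is at most half the diameter of $\{g^{(\nu)}(x):(g,f)\in\mathcal C_n\}$. So consider any two deterministic sequences $(g_1,f_1)$, $(g_2,f_2)$ whose functions $F_0,F_1$ differ by at most $2\eta_n$. With $d=g_1-g_2$, it suffices to show

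$$\limsup\ \omega_n^q\,|d^{(\nu)}(x)|\le2L\kappa_q. \tag{10}$$

Put $D_0=f_1-f_2$ and $D_1=g_1f_1-g_2f_2$, and let $u$ be $\varphi*D_0$ or $\varphi*D_1$. Each derivative of $u$ is bounded uniformly in $n$. The integral of $u$ over any subinterval of $W_n$ is at most $4\eta_n$ in modulus.

Fix $m$. By (9), for large $n$ every point of $W_n$ lies in a subinterval of length $h=n^{-1/m}$. There $u$ is within $Ch^m$ of a polynomial of degree less than $m$. Equivalence of norms on these polynomials gives $\sup_{W_n}|u|\le C_m(\eta_n/h+h^m)$. Since $m$ is arbitrary, (A) applies to $D_0$ and $D_1$.

Let $\Omega=(1-\gamma)\omega_n$, and let $D$ be $D_0$ or $D_1$. By (A), the part of $\chi D$ with frequencies in $[-\Omega,\Omega]$ is $O(\omega_n^{-\infty})$, together with each derivative. Applying (7) to the remaining part gives

$$\|(\chi D)^{(j)}\|_\infty\le\kappa_{m-j}\,\Omega^{j-m}\|(\chi D)^{(m)}\|_\infty+O(\omega_n^{-\infty}),\qquad j<m, \tag{11}$$

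where $m=s+1$ for $D_0$ and $m=s$ for $D_1$. Thus, locally uniformly in $J$ and for $j\le s$,

$$D_0^{(j)}=O(\Omega^{j-s-1}),\qquad D_1^{(j)}=O(\Omega^{j-s}).$$

From $f_1d=D_1-g_2D_0$ and Leibniz' rule we obtain $d^{(j)}=O(\Omega^{j-s})$, and then

$$D_1^{(j)}=f_1d^{(j)}+O(\Omega^{j-s-1}),\qquad j\le s. \tag{12}$$

Choose $0\le\chi\le1$ with $\chi=1$ near $x$. By (4) its support can be taken so small that $f_1\le(1+\gamma)f_1(x)$ on it for all $n$. Then (12) gives

$$\|(\chi D_1)^{(s)}\|_\infty\le2L(1+\gamma)f_1(x)+o(1).$$

Now (11) and (12) with $j=\nu$ yield $|d^{(\nu)}(x)|\le(2L(1+\gamma)\kappa_q+o(1))\,\Omega^{-q}$. Letting $\gamma\to0$ proves (10).

*2. Lower bound.* Use the regular density $f$. For $g\in\mathcal G$ with $|g|\le v$, let $y_i=\pm v$ with conditional probabilities $(1\pm g(\xi_i)/v)/2$. Then (2) holds, and $(x_i,y_i)$ has density $(p\pm\varphi*(gf)/v)/2$.

The probability of falling outside $W_n$ does not depend on $g$. So the chi-square distance of one windowed observation from its law under $g=0$ is $\|g\|_n^2/v^2$. The two-point argument for $g$ and $-g$ gives

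$$R_n(r_n)\ge|g^{(\nu)}(x)|\Big(1-\sqrt{\exp(n\|g\|_n^2/v^2)-1}\Big). \tag{13}$$

Take a Fejér mean of a suitable translate of the extremal function of (7) with $m=s$. This gives a trigonometric polynomial $\Theta(z)=\sum_{l=1}^{l_0}\operatorname{Re}(c_le^{ilz})$ with $\|\Theta^{(s)}\|_\infty\le1$ and $\Theta^{(\nu)}(0)\ge(1-\gamma)\kappa_q$.

With $\Omega=(1+\gamma)\omega_n$ and the functions from (B), set

$$g_n=(1-\gamma)L\,\Omega^{-s}\sum_{l=1}^{l_0}\operatorname{Re}\big(c_le^{-il\Omega x}g_{n,l}\big).$$

Up to $O(\omega_n^{-\infty})$ in $C^s(I)$, this equals $(1-\gamma)L\Omega^{-s}\chi(\xi)\Theta(\Omega(\xi-x))$. Hence $g_n\in\mathcal G$ and $|g_n|\le v$ for large $n$. Moreover $n\|g_n\|_n^2\to0$. By (13),

$$R_n(r_n)\ge\big((1-\gamma)^2L\kappa_q-o(1)\big)\,\Omega^{-q}.$$

Let $\gamma\to0$. ∎

The second theorem answers the two questions of the introduction.

**Theorem 2.** *In the model (1)–(5) the following statements hold for every fixed center $c$.*

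1. *$R_n(r_n)\to0$ if and only if (9) holds.*

2. *If $I=[0,1]$ and $r_n=C(\log n)^{-a}$ with $a\ge-\frac12$, then*
$$R_n(r_n)/R_n(\infty)\to(2+2a)^q.$$

3. *If $I=\mathbb R$ and (9) holds, then*
$$R_n(r_n)/R_n(\infty)\sim\Lambda\Big(\frac{r_n}{\sigma\sqrt{\log n}}\Big)^{-q}.$$
*This ratio is bounded if and only if $\liminf r_n/\sqrt{\log n}>0$. It tends to one if and only if $r_n/\sqrt{\log n}\to\infty$. For $r_n=C(\log n)^{-a}$ with $a>-\frac12$, it is asymptotic to $\big((a+\frac12)\log\log n\big)^{q/2}$.*

**Proof.**

1. Sufficiency follows from Theorem 1. If (9) fails, then $r_n\le Cn^{-a}$ along a subsequence, for some $a>0$. Fix $m>1/a$ and a regular $f$.

   There is a smooth compactly supported $g$ with $g^{(\nu)}(x)\ne0$ such that $g(\xi)f(\xi)\varphi(c-\xi)$ is orthogonal to all polynomials of degree less than $m$. Indeed, these $m$ conditions can be met by changing $g$ away from $x$. Scale $g$ so that $g\in\mathcal G$ and $|g|\le v$.

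   The function $\varphi*(gf)$ vanishes to order $m$ at $c$. Hence $n\|g\|_n^2\le Cnr_n^{2m}\to0$ along the subsequence. By (13), the risk does not tend to zero.

2. Here $N_n\sim\log n/((2+2a)\log\log n)$, while $N_n=\log n/\log\log n$ for the full sample.

3. Combine Theorem 1 and Lemma 1. ∎

The setting of [16] has $s=3$ and a uniform design. There, a fixed window multiplies the asymptotic risk for the slope by $4$. A window of half-width $C(\log n)^{-1/2}$ multiplies it by $9$ and gives

$$R_n(r_n)\sim\frac{9\pi^2}{8}\,L\,x(1-x)\Big(\frac{\log\log n}{\log n}\Big)^2.$$

The upper bound of Theorem 1 does not use (5), and it covers response errors independent of the design. We do not claim that it is sharp for a known normal design, or in the submodel with independent response errors.

## 4. Auxiliary results

We begin with the profile (8).

**Lemma 1.** *$\Lambda$ is a continuous increasing bijection from $(0,\infty)$ onto $(0,1)$, and $\Lambda(\rho)\sim(\log(1/\rho))^{-1/2}$ as $\rho\to0$.*

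**Proof.** The function

$$\alpha(k)=\frac{2k}\pi\int_0^{\pi/2}\frac{\sin^2\vartheta}{\sqrt{1-k^2\sin^2\vartheta}}\,d\vartheta$$

increases from $0$ to $\infty$. The formulas $dK/dk=(E-k'^2K)/(kk'^2)$ and $dE/dk=(E-K)/k$ give

$$\frac{d\beta}{dk}=-\frac4\pi\,\frac{(E-k'^2K)(E'-k^2K')}{k^3k'^2}<0.$$

As $k\to1$ we have $K'-E'/k^2=O(k'^2)$, $K=O(\log(1/k'))$ and $EE'\to\pi/2$. Hence $\beta\to1$. As $k\to0$ we have $\alpha\sim k/2$ and $\beta\sim K'\sim\log(1/k)$, so $\log(1/\rho)\sim\beta$. ∎

For $\lambda>0$ and $0<r\le\infty$ put $\omega(\lambda,r)=\sqrt{2\lambda}\,\Lambda(r/\sqrt{2\lambda})$. Then

$$\omega(\theta^2\lambda,\theta r)=\theta\,\omega(\lambda,r),\qquad\theta>0. \tag{14}$$

For finite $r$, the number $\omega=\omega(\lambda,r)$ and the corresponding modulus $k$ satisfy

$$r=\omega\,\alpha(k),\qquad2\lambda=\omega^2\beta(k). \tag{15}$$

Put $B=\omega/k$, and let $\mathcal D$ be the complex plane without the real sets $\{|t|\le\omega\}$ and $\{|t|\ge B\}$.

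**Lemma 2.** *Let $r<\infty$. There are a bounded analytic function $H$ on $\mathcal D$, continuous up to each side of the cuts, and a continuous function $V$ on $\mathbb C$, harmonic in $\mathcal D$ and even on $\mathbb R$, with the following properties.*

1. *For real $|t|\le\omega$: $\operatorname{Re}H(t)=t$ and $V(t)=t^2/2$.*
2. *For real $|t|\ge B$: $iH(t)\in[-r,r]$ and $V(t)=\lambda$.*
3. *On $[\omega,B]$ the function $H=V'$ decreases from $\omega$ to $0$.*
4. *Both $V(\zeta)$ and $\operatorname{Re}(\zeta H(\zeta))$ equal $r|\operatorname{Im}\zeta|+O(1)$.*

**Proof.** With principal square roots, let

$$S(\zeta)=\zeta\sqrt{1-\omega^2/\zeta^2}\,\sqrt{B^2-\zeta^2},\qquad S_0(t)=\sqrt{(\omega^2-t^2)(B^2-t^2)}.$$

The function $S$ is analytic in $\mathcal D$, positive on $(\omega,B)$, and purely imaginary on the cuts. All integrals in $t$ below are over $(-\omega,\omega)$. The substitutions $t=\omega\sin\vartheta$ and $\zeta^2=B^2(1-k'^2\sin^2\vartheta)$ give

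$$\int\frac{dt}{S_0}=\frac{2K}B,\quad\int\frac{t^2dt}{S_0}=2B(K-E)=\pi r,\quad\int_\omega^B\frac{d\zeta}S=\frac{K'}B,\quad\int_\omega^B\frac{\zeta^2d\zeta}S=BE'. \tag{16}$$

Define

$$H(\zeta)=\frac{S(\zeta)}\pi\int\frac{t\,dt}{S_0(t)(\zeta-t)}=\frac{S(\zeta)}\pi\int\frac{t^2\,dt}{S_0(t)(\zeta^2-t^2)}. \tag{17}$$

This function is odd and satisfies $H(\bar\zeta)=\overline{H(\zeta)}$.

For $|\zeta|<B$ put $\psi(\zeta)=\zeta/\sqrt{B^2-\zeta^2}$. The Cauchy transform of the arcsine density gives

$$H(\zeta)=\zeta-\frac{S(\zeta)}\pi\int\frac{\psi(\zeta)-\psi(t)}{(\zeta-t)\sqrt{\omega^2-t^2}}\,dt.$$

The last integral is analytic for $|\zeta|<B$ and real on the real axis. So $H$ extends continuously to each side of the inner cut, $\operatorname{Re}H(t)=t$ there, and $H(\omega)=\omega$.

On the outer cuts $|S(\zeta)|\le\zeta^2-t^2$. By (16) and (17), $H$ is purely imaginary there with $|H|\le r$, and $H(B)=0$. At infinity in the upper half-plane, $H(\zeta)=-ir+O(|\zeta|^{-2})$.

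Set $V(\zeta)=\operatorname{Re}\int_0^\zeta H$ in the closed upper half-plane, and $V(\bar\zeta)=V(\zeta)$. Since $H$ is real on the two gaps between the cuts, $V$ is harmonic across them. It remains to prove that $H$ decreases on $(\omega,B)$ and that $V(B)=\lambda$.

Direct differentiation shows

$$S(\zeta)\,\partial_\zeta\frac{S(\zeta)}{\zeta-t}+S_0(t)\,\partial_t\frac{S_0(t)}{t-\zeta}=t^2-\zeta^2.$$

Multiply by $t/(\pi S_0(t))$ and integrate. The right side contributes zero by symmetry. Integration by parts gives

$$S(\zeta)H'(\zeta)=-\frac1\pi\int\frac{S_0(t)}{\zeta-t}\,dt<0,\qquad\omega<\zeta<B. \tag{18}$$

Next, $t^2S(\zeta)^2+\zeta^2S_0(t)^2=(\zeta^2-t^2)(\omega^2B^2-\zeta^2t^2)$. Therefore (16)–(18) yield

$$S(\zeta)\big(H(\zeta)-\zeta H'(\zeta)\big)=\frac1\pi\int\frac{\omega^2B^2-\zeta^2t^2}{S_0(t)}\,dt=\frac2\pi\,\omega^2BK-r\zeta^2.$$

Using (16) again and then (15),

$$2V(B)=\omega^2+2\int_\omega^BH\,d\zeta=\int_\omega^B(H-\zeta H')\,d\zeta=\frac2\pi\,\omega^2KK'-rBE'=\omega^2\beta(k)=2\lambda.\qquad∎$$

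The next lemma contains two inequalities with the same threshold. This agreement is what makes the constant in Theorem 1 exact.

**Lemma 3.** *Let $\lambda>0$, $0<r\le\infty$ and $\omega=\omega(\lambda,r)$.*

1. *Let $u$ be entire, with $|u(z)|\le e^{(\operatorname{Im}z)^2/2}$ on $\mathbb C$ and $|u|\le e^{-\lambda}$ on $(-r,r)$. Then*
$$e^{-t^2/2}|u(it)|\le e^{-(\omega-|t|)^2/2}\qquad\text{for real }|t|\le\omega.$$

2. *Let $w\in L^1(-r,r)$, with $|\Phi_w(t)|\le\min(e^{t^2/2},e^\lambda)$ on $\mathbb R$. Then*
$$e^{-t^2/2}|\Phi_w(t)|\le e^{-(|t|-\omega)^2/2}\qquad\text{for real }|t|\ge\omega.$$

**Proof.** First let $r<\infty$. We use the extended maximum principle [12, Theorem 3.6.9]. It implies that a subharmonic function on $\mathcal D$ is nonpositive if it is bounded above and has nonpositive upper limit at every finite boundary point.

1. By Lemma 2, $U(\zeta)=\operatorname{Re}(\zeta H(\zeta))-V(\zeta)$ is bounded and harmonic in $\mathcal D$. On the inner cut, $U(t)=t^2/2=(\operatorname{Im}\,iH(t))^2/2$. On the outer cuts, $U=-\lambda$ and $iH\in[-r,r]$. Hence $\log|u(iH(\zeta))|\le U(\zeta)$ in $\mathcal D$.

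   For $0<t<\omega$ choose $\zeta\in(\omega,B)$ with $H(\zeta)=t$. Since $H\ge t$ on $[\omega,\zeta]$,
$$\log|u(it)|\le\zeta t-\frac{\omega^2}2-\int_\omega^\zeta H\le\omega t-\frac{\omega^2}2.$$
   This is the assertion. The other values of $t$ follow by reflection and continuity.

2. Since $|\Phi_w(\zeta)|\le\|w\|_1e^{r|\operatorname{Im}\zeta|}$, the function $\log|\Phi_w|-V$ is bounded above. It is nonpositive on the cuts, hence everywhere. For real $|t|\ge\omega$, Lemma 2 gives $V(t)\le\omega|t|-\omega^2/2$, which is the assertion.

For $r=\infty$, part 1 follows by passing to the limit. Part 2 follows from $\lambda=\omega^2/2\le\omega|t|-\omega^2/2$. ∎

We now prove the properties used in Theorem 1. In both proofs we write $3\gamma$ in place of $\gamma$ and omit the index $n$ where convenient.

**Lemma 4.** *Under the assumptions of Theorem 1, (A) and (B) hold for $I=\mathbb R$.*

**Proof.** After an affine change of variable, $c=0$ and $\sigma=1$. Then $\omega=\omega_n=\omega(\lambda,r)$ with $\lambda=\frac12\log n$ and $r=r_n$.

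*1. Property (A).* The entire function $u=\varphi*D$ satisfies $|u(z)|\le Ce^{(\operatorname{Im}z)^2/2}$ and

$$e^{-t^2/2}u(it)=\Phi_{\varphi D}(t).$$

Let $\theta=1-\gamma$. For large $n$, part 1 of Lemma 3 applies to $u/C$ with parameters $(\theta^2\lambda,\theta r)$. By (14),

$$|\Phi_{\varphi D}(t)|\le Ce^{-\gamma^2\omega^2/2}\qquad\text{for }|t|\le(1-2\gamma)\omega.$$

Also $|\Phi_{\varphi D}|\le C$ on $\mathbb R$. Now $2\pi\Phi_{\chi D}=\Phi_{\varphi D}*\Phi_{\chi/\varphi}$, and $\Phi_{\chi/\varphi}$ is a fixed Schwartz function. Hence $\Phi_{\chi D}(t)=O(\omega^{-\infty})$ uniformly for $|t|\le(1-3\gamma)\omega$. This is (A) with $J=J_0$.

*2. Property (B).* Put $d=\gamma/(1+2\gamma)$. Choose $\theta\in(1,1+\gamma)$ so that $\tau=1-1/\theta\le d^2/2$. Let $\varphi_\tau$ be the $N(0,\tau)$ density. For bounded $h$ define

$$Qh(\xi)=\frac{e^{-(\theta-1)\xi^2/2}}{f(\xi)}\,(\varphi_\tau*h)(\xi).$$

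Completing the square and using $1/\theta+\tau=1$ gives

$$\big(\varphi*(f\,Qh)\big)(z)=\theta^{-1/2}e^{-\tau z^2/2}\,(\varphi*h)(z/\theta).$$

By (5), the first factor in $Qh$ has bounded derivatives up to order $s$. Also $p(z)\ge C^{-1}\min_{|\xi-z|\le1}f(\xi)$, so $\int e^{-\tau z^2}/p(z)\,dz<\infty$. Since $z/\theta\in W_n$ for $z\in W_n$,

$$\|Qh\|_{C^s}\le C\|h\|_\infty,\qquad\|Qh\|_n\le C\sup_{W_n}|\varphi*h|. \tag{19}$$

Take any cutoff $\chi$ of the kind required in (B). Write

$$\chi(\xi)f(\xi)e^{(\theta-1)\xi^2/2}=\int\mu(t)e^{it\xi}dt$$

with a Schwartz function $\mu$. Put $t_0=l(1+3\gamma)\omega$ and

$$h_0(\xi)=\int_{|t-t_0|\le\gamma\omega}\mu(t-t_0)\,e^{\tau t^2/2}e^{it\xi}\,dt.$$

Convolution with $\varphi_\tau$ removes the factor $e^{\tau t^2/2}$. The rapid decay of $\mu$ therefore gives

$$\|Qh_0-\chi e^{it_0\xi}\|_{C^s}=O(\omega^{-\infty}). \tag{20}$$

We correct $h_0$ by duality. For $w\in L^1(W_n)$ put

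$$\|w\|_*=\max\big(\|\varphi*w\|_1,\ e^{-\theta^2\lambda}\|w\|_1\big).$$

Part 2 of Lemma 3 applies to $w/\|w\|_*$ with parameters $(\theta^2\lambda,\theta r)$. In the integral defining $h_0$ we have $t\ge(1+2\gamma)\omega$, and so $t-\theta\omega\ge d\,t$. For these $t$,

$$e^{\tau t^2/2}e^{-t^2/2}|\Phi_w(t)|\le e^{-d^2t^2/4}\|w\|_*.$$

Consequently

$$\Big|\int w\,(\varphi*h_0)\Big|\le e_n\|w\|_*,\qquad e_n=\|\mu\|_1e^{-d^2\omega^2/4}.$$

Regard the integral as a functional of the pair $(\varphi*w,w)$, and extend it to $L^1(\mathbb R)\times L^1(W_n)$ by the Hahn–Banach theorem. We obtain $h_1,h_2$ with $\|h_1\|_\infty\le e_n$, $\|h_2\|_\infty\le e_ne^{-\theta^2\lambda}$ and

$$\int w\,(\varphi*h_0)=\int h_1\,(\varphi*w)+\int h_2\,w\qquad\text{for all }w\in L^1(W_n).$$

Thus $\varphi*(h_0-h_1)=h_2$ almost everywhere on $W_n$. Set $g_{n,l}=Q(h_0-h_1)$. By (19) and (20) it has the approximation property in (B), and $n\|g_{n,l}\|_n^2\le Cn^{1-\theta^2}\to0$. ∎

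**Lemma 5.** *Under the assumptions of Theorem 1, (A) and (B) hold for $I=[0,1]$.*

**Proof.** Put $b=\log((\log n)/\bar r_n)$, so that $N=N_n=(\log n)/(2b)$. Both $b$ and $N$ tend to infinity, and $\log(N/\bar r_n)=b-\log(2b)\sim b$. For integers $m\sim\theta N$ with fixed $\theta>0$, it follows that

$$(Cb)^m=n^{o(1)},\qquad(m/\bar r_n)^m=n^{\theta/2+o(1)},\qquad m!/\bar r_n^{\,m}=n^{\theta/2+o(1)}. \tag{21}$$

Let $e_c(\xi)=\exp(-(\xi-c)^2/(2\sigma^2))$. For $D\in L^1[0,1]$,

$$(\varphi*D)(c+z)=\varphi(z)\Psi(z),\qquad\Psi(z)=\int_0^1D(\xi)e_c(\xi)e^{z(\xi-c)/\sigma^2}d\xi.$$

The Taylor coefficients of $\Psi$ are $\mu_j/(\sigma^{2j}j!)$, where $\mu_j=\int D(\xi)e_c(\xi)(\xi-c)^jd\xi$. If $\|D\|_1=O(1)$, the Taylor polynomial $\Psi_m$ of degree $m-1$ satisfies

$$|\Psi(z)-\Psi_m(z)|\le C^m|z|^me^{C|z|}/m!. \tag{22}$$

Let $T_j$ be the Chebyshev polynomials of $[0,1]$, so that $T_j(\xi)=\cos j\vartheta$ for $\xi=(1+\cos\vartheta)/2$. Integrals of $e^{it\xi}T_j(\xi)$ lead to the phases $t\xi\pm j\vartheta$. Their derivatives in $\vartheta$ are

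$$-t\sqrt{\xi(1-\xi)}\pm j. \tag{23}$$

The classical polynomial inequalities used below can be found in [4].

*1. Property (A).* Put $r'=\bar r_n/b$ and $m=\lceil N\rceil$. On $[-r',r']$ we have $1/\varphi\le n^{o(1)}$. The hypothesis of (A), together with (21) and (22), gives $|\Psi_m|\le n^{-1/2+o(1)}$ there.

A polynomial of degree at most $m$ that is bounded by $1$ on $[-1,1]$ has coefficients at most $3^m$ in modulus. Let $m'=\lceil(1-\gamma)N\rceil$. For large $n$ we have $r'\le m'<m$. Hence, uniformly for $j\le m'$,

$$|\mu_j|\le n^{-1/2+o(1)}\,j!/r'^{\,j}\le n^{-1/2+o(1)}(m'/r')^{m'}=n^{-\gamma/2+o(1)}.$$

The coefficients of $T_j$ in powers of $\xi-c$ are at most $C^j$ in modulus. Therefore

$$\max_{j\le m'}\Big|\int_0^1De_cT_j\Big|\le n^{-\gamma/2+o(1)}=O(N^{-\infty}). \tag{24}$$

Choose $J$ so small that $\sqrt{\xi(1-\xi)}\le(1+\gamma)\sqrt{x(1-x)}$ on $J$. For $\chi\in C_c^\infty(J)$ and $|t|\le(1-3\gamma)\omega$, expand

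$$\chi(\xi)e^{it\xi}/e_c(\xi)=\sum_{j\ge0}a_j(t)T_j(\xi).$$

The coefficients are uniformly bounded. For $j>m'$, the modulus of (23) is at least $j-(1-2\gamma)N\ge\gamma j$ on $J$, and each higher derivative of the phase is $O(j)$. Repeated integration by parts gives $a_j(t)=O(j^{-\infty})$, uniformly in $t$.

Multiply the expansion by $De_c$ and integrate. With (24), we obtain $\Phi_{\chi D}(t)=O(N^{-\infty})$. This proves (A).

*2. Property (B).* Choose the cutoff $\chi$ so that $(1+3\gamma)\sqrt{\xi(1-\xi)}\ge(1+2\gamma)\sqrt{x(1-x)}$ on its support. Put

$$t=l(1+3\gamma)\omega,\qquad m=\lceil(1+\gamma)N\rceil,\qquad G(\xi)=\chi(\xi)f(\xi)e_c(\xi)e^{it\xi}.$$

For $j<m$, the modulus of (23) is at least $\gamma N$ on this support. Integration by parts gives $\int GT_j=O(N^{-\infty})$, uniformly in $j<m$.

Let $P$ be the orthogonal projection of $G$ in $L^2[0,1]$ onto the polynomials of degree less than $m$. Its Chebyshev coefficients are at most $2\|P\|_\infty$ in modulus, and $\|P\|_\infty\le m\|P\|_2$. Hence

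$$\|P\|_\infty^2\le m^2\int G\bar P\le\|P\|_\infty\,O(N^{-\infty}).$$

By Markov's inequality, $\|P\|_{C^s}=O(N^{-\infty})$. Thus

$$g_{n,l}=\chi e^{it\xi}-P/(fe_c)$$

has the approximation property in (B).

For $D=g_{n,l}f$ we have $De_c=G-P$, so $\Psi_m=0$. Since $p(c+z)\ge C^{-1}\varphi(z)e^{-C|z|}$, inequality (22) gives

$$\|g_{n,l}\|_n^2\le\frac{C^m}{(m!)^2}\int_{|z|\le r_n}z^{2m}\varphi(z)e^{C|z|}\,dz\le\frac{C^m\min(r_n^2,m)^m}{(m!)^2}.$$

For large $n$ we have $m\le\log n$, so $\min(r_n^2,m)\le\bar r_n^2$. By (21), $n\|g_{n,l}\|_n^2\le n^{-\gamma+o(1)}\to0$. ∎
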